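\documentclass[12pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb,indentfirst}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{Theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{example}[lemma]{Example}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\poly}{{\rm poly}}

\begin{document}
\title{The Approximability of Submodular Cost Partial Multi-Cover on Every Set System\\ in the Value Oracle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which performance ratio can be achieved for {\em minimum submodular cost partial multi-cover} (SCPMC) on a given set system, and more generally on a given upward closed family of feasible sets. The cost is nonnegative and submodular, need not be monotone, and is accessed by value queries. Unless stated otherwise, we count queries and do not restrict other computation.

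For every family on $m$ items, we determine the number of queries needed to achieve ratio $\alpha$, up to a factor $1+\varepsilon$ in the ratio and a factor $\poly(m/\varepsilon)$ in the number of queries. The only obstacle is a random cheap solution hidden behind one fixed cost function. Within the same losses, finding a good solution is no harder than certifying a lower bound, and quantum queries give at most a quadratic saving.

In two settings we reduce the obstacle to an explicit combinatorial condition, which yields exact thresholds. These are ratios achievable with $2^{o(m)}$ queries on an arbitrary sequence of families, and bicriteria ratios achievable with polynomially many queries on an arbitrary class of SCPMC instances of bounded frequency, up to an arbitrarily small loss of coverage. For bounded covering requirements and polynomially bounded total profit, we give a polynomial-time algorithm without loss of coverage whose ratio on each set system is polynomial in $\log m$ and the best ratio achievable there. An example shows that with polynomially many queries, neither the combinatorial condition nor the Lov\'asz extension gives the right answer in general.
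\end{abstract}

\section{Introduction}

Covering problems with a submodular cost model situations in which resources become cheaper when they are bought together. In the {\em minimum submodular cost partial multi-cover} problem (SCPMC), introduced by Shi, Zhang and Du \cite{SZD}, each element $e$ has a profit and a covering requirement $r_e$. One looks for a cheap sub-collection of sets which fully covers a fraction $q$ of the total profit. For monotone costs and bounded requirements, they obtained ratio $O(b/\varepsilon)$ with coverage $q-\varepsilon$. Here $b=\max_e\binom f{r_e}$, and the {\em frequency} $f$ is the largest number of sets containing one element.

Such a bound treats all set systems with the same $f$ and $r_e$ alike. However, the difficulty caused by a submodular cost is very sensitive to the structure of the feasible sets. For example, a cheapest cycle in a graph admits an approximation scheme for monotone costs \cite{FGKLS}, while a cheapest $s$-$t$ path is hard within a polynomial factor \cite{GKTW}. Results of this kind have mostly been obtained one problem at a time.

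In this paper, we fix an arbitrary set system, let only the cost vary, and ask for the best possible ratio. When requirements are unrestricted, every upward closed family is the feasible family of an SCPMC instance. So the question includes all covering problems with a submodular cost.

\subsection{Related Work}

For submodular cost set cover, Iwata and Nagano \cite{IN} gave an $f$-approximation which does not need monotonicity. For partial multi-cover with a linear cost, Shi {\em et al.} \cite{SRZ} and Ran {\em et al.} \cite{RZTD} gave further approximation algorithms.

For lower bounds in the value oracle model, Svitkina and Fleischer \cite{SF} proved the bound $\Omega(\sqrt{m/\ln m})$ under a cardinality constraint. Goel {\em et al.} \cite{GKTW} proved nearly tight bounds for vertex cover, paths, matchings and spanning trees. Elmachtoub {\em et al.} \cite{ENN} recently treated facility location. These proofs, like those based on the symmetry gap of Vondr\'ak \cite{Von}, compare a fixed function with a random one that agrees with it on almost every query. The closest general result known to us is due to Ene, Vondr\'ak and Wu \cite{EVW}. They showed that symmetry gaps and integrality gaps are equivalent for a class of constraint satisfaction and partition problems. We know of no earlier theorem which supplies a matching algorithm for an arbitrary feasible family.

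Several ideas used below come from elsewhere. Our general invariant is a randomized certificate complexity in the sense of Aaronson \cite{Aar}; for promise problems in general, small certificates do not imply efficient algorithms. Measuring information about the optimal solution is due to Russo and Van Roy \cite{RV}. Bubeck {\em et al.} \cite{BDKP} combined it with convexity and the minimax theorem, and Foster {\em et al.} \cite{FRSS} gave a general theory for decision making with random feedback. To obtain a characterization for an {\em exact} oracle, we repair a perturbed function by a strictly submodular quadratic, as is done in \cite{Von}.

\subsection{Our Contribution}

The main result is Theorem \ref{thm:main}. A {\em decoy} is a cost under which all solutions are expensive, together with a random cost which has a cheap solution and rarely differs from the first one on any given set. Let $D(\alpha)$ be the reciprocal of the least such probability of disagreement when the gap is $\alpha$, and let $Q(\alpha)$ be the randomized query complexity of ratio $\alpha$. For every covering problem, bicriteria or not, we prove
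$$
Q(\alpha)\ge \tfrac23D(\alpha)-1,\qquad Q((1+\varepsilon)\alpha)\le \poly(m/\varepsilon)\,D(\alpha).
$$
Thus the usual method of proving lower bounds is complete: whenever it cannot succeed, there is an algorithm. Corollary \ref{cor:main} draws the consequences for certificates, estimation and quantum queries.

We then study {\em barriers}. They are defined from the feasible sets alone, and they give decoys of the type used in \cite{SF}. Barriers determine the exact threshold for $2^{o(m)}$ queries on every sequence of families (Theorem \ref{thm:subexp}). They also determine the exact bicriteria threshold for polynomially many queries on every class of SCPMC instances of bounded frequency, at all but countably many coverage levels (Theorem \ref{thm:freq}). Both algorithms are deterministic.

These algorithms are efficient in queries only. For bounded requirements and integer profits of total $P$, Theorem \ref{thm:time} gives a randomized polynomial-time algorithm with no loss of coverage. Its ratio is $O((\kappa\log 2P)^{r_{\max}})$, where $\kappa$ is a parameter of the instance such that polynomially many queries cannot achieve ratio $o(\kappa/\log m)$.

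Finally, Theorem \ref{thm:sep} shows that general decoys are needed. It gives families on which barriers prove nothing, the true ratio is $\ell^{1-o(1)}$, and the Lov\'asz relaxation has gap $\ell^{2-o(1)}$ even after polynomially much branching.

Section 2 contains definitions. Sections 3 to 6 prove the above results in order, and Section 7 concludes the paper.

\section{Preliminaries}

\begin{definition}[covering problem]
{\rm A {\em covering problem} consists of a set $V$ of $m\ge2$ items and two nonempty families $\F\subseteq\F'\subseteq2^V$, both closed under taking supersets. A {\em cost} is a nonnegative submodular function $\rho$ on $2^V$, and $opt(\rho)=\min_{R\in\F}\rho(R)$. For $\alpha\ge1$, an {\em $\alpha$-algorithm} knows both families, queries exact values of $\rho$, and with probability at least $2/3$ outputs $F\in\F'$ with $\rho(F)\le\alpha\cdot opt(\rho)$. The least worst-case number of queries of an $\alpha$-algorithm is $Q(\alpha)$.}
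\end{definition}

\begin{definition}[SCPMC \cite{SZD}]
{\rm Let $V$ be a collection of subsets of $E$, with repetitions allowed. Each $e\in E$ has a positive integer requirement $r_e$ and a profit $p_e>0$, and $P=\sum_ep_e$. A sub-collection {\em fully covers} $e$ if at least $r_e$ of its sets contain $e$. Let $\F_q$ be the family of sub-collections which fully cover profit at least $qP$. We assume $0<q\le1$ and $V\in\F_q$. SCPMC is the covering problem $(\F_q,\F_q)$, and its bicriteria version is $(\F_q,\F_{q'})$ with $q'\le q$.}
\end{definition}

Any upward closed $\F$ with $\emptyset\notin\F$ arises in this way. For each minimal $R\in\F$, create an element of profit $1$ and requirement $|R|$ which lies exactly in the sets of $R$, and take $qP=1$.

We write $\rho(Y|X)=\rho(X\cup Y)-\rho(X)$ and $y(X)=\sum_{i\in X}y_i$, and $\chi_X$ is the indicator vector of $X$. Let $\rho$ be monotone. The {\em greedy vector} $y$ of an ordered set $A$ gives each $i\in A$ its marginal cost over its predecessors, and is zero outside $A$. By submodularity,
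\begin{equation}\label{eq:greedy}
y\ge0,\qquad y(A)=\rho(A|\emptyset),\qquad y(X)\le\rho(X|\emptyset)\quad\mbox{for all }X.
\end{equation}
The {\em Lov\'asz extension} on $[0,1]^V$ is $\hat\rho(x)=\int_0^1\rho(\{i:x_i\ge\theta\})\,d\theta$. It equals $\rho(\emptyset)+\max_y y\cdot x$, where $y$ ranges over the greedy vectors of $V$ \cite{Lov}. The minimum of two submodular functions whose difference is monotone is submodular \cite{Lov}. In particular, a monotone cost may be truncated at a constant.

If $Y$ is a sum of independent $[0,1]$-valued variables with $\E Y\le\mu\le t$, the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\Pr[Y\ge t]\le(e\mu/t)^t.
\end{equation}

\begin{lemma}\label{lem:norm}
Let $0<\eta\le1$. Suppose a procedure with $T$ queries finds, with probability at least $2/3$, a member of $\F'$ of cost at most $\gamma$ whenever $\rho$ is monotone and $opt(\rho)\le1$. Then there is a $(1+\eta)\gamma$-algorithm with $(T+1)\poly(m/\eta)$ queries. The reduction is deterministic, and it takes polynomial time for SCPMC. Moreover, $Q(m)\le\poly(m)$.
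\end{lemma}
\begin{proof}
As in \cite{IN}, replace $\rho(X)$ by $\min_{Y\supseteq X}\rho(Y)$. This is a monotone cost with the same optimum. Its value and a minimizer $Y$ can be found with $\poly(m)$ queries \cite{Sch}, and the final output is replaced by its minimizer. So assume that $\rho$ is monotone.

Let $v$ be the least number among $\rho(\emptyset)$ and the singleton costs such that $V_v=\{i:\rho(\{i\})\le v\}$ is in $\F$. Then $v\le opt\le\rho(V_v)\le mv$. Hence $V_v$ is an $m$-approximation, and it is optimal if $v=0$. Otherwise, run the procedure on $\rho/(v(1+\eta)^j)$ for $0\le j\le\lceil\log_{1+\eta}m\rceil$, and keep the cheapest feasible output. One of the divisors lies in $[opt,(1+\eta)opt]$.
\end{proof}

So we may assume $\alpha\le m$ in upper bounds. In Sections 3 and 4, we fix $0<\varepsilon\le1$ and put $\eta=\varepsilon/10$.

\section{Approximation Algorithm for an Arbitrary Covering Problem}

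\subsection{Decoys}

\begin{definition}[decoy]
{\rm An {\em $(\alpha,N)$-decoy} consists of a monotone cost $\rho_0$ and a finitely supported random monotone cost $\rho$ such that
\begin{itemize}
\item[(i)] $\rho_0(F)>\alpha$ for every $F\in\F'$, while $opt(\rho)\le1$ always;
\item[(ii)] $\Pr[\rho(X)\ne\rho_0(X)]\le1/N$ for every $X\subseteq V$.
\end{itemize}
Let $D(\alpha)$ be the supremum of those $N$ for which an $(\alpha,N)$-decoy exists.}
\end{definition}

Constant functions show that $D(\alpha)\ge1$. Since $\rho\ne\rho_0$ always, $D(\alpha)\le2^m$. The next lemma is the standard use of a decoy. By a quantum query we mean a unitary which is controlled by $X$ and depends only on $\rho(X)$.

\begin{lemma}\label{lem:lower}
We have $Q(\alpha)\ge\frac23D(\alpha)-1$. If a quantum $\alpha$-algorithm makes $T$ queries, then $D(\alpha)\le9(T+1)^2$.
\end{lemma}
\begin{proof}
Fix an $(\alpha,N)$-decoy with $N\ge1$. Run an optimal algorithm on $\rho_0$, and regard its output as one more query. If $\rho$ agrees with $\rho_0$ on these sets, the same run takes place on $\rho$ and fails. Hence $2/3\le(Q(\alpha)+1)/N$.

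In the quantum case, let $\psi_j$ be the state before query $j$ in the run on $\rho_0$. Let $\Pi_\rho$ project onto the queries at which $\rho$ and $\rho_0$ differ. By the hybrid argument \cite{BBBV}, the two final states are within distance $2\sum_j\|\Pi_\rho\psi_j\|$. Since $\E\|\Pi_\rho\psi_j\|^2\le1/N$, the success probability is at most $1/N+2T/\sqrt N$. Thus $\sqrt N\le3(T+1)$.
\end{proof}

Put $L=2\alpha$ and $\tau=\eta/(3m^2)$. Let $\mathcal K$ be the set of monotone costs $\rho$ with $\rho\le L$ and $opt(\rho)\le1$. A {\em prior} is a finitely supported distribution of pairs $(\rho,R)$ with $\rho\in\mathcal K$, $R\in\F$ and $\rho(R)\le1$. For a prior, write $\bar\rho=\E\rho$ and $\bar\rho_R=\E[\rho\mid R]$. Both are monotone costs, and $\bar\rho_R(R)\le1$.

\begin{lemma}\label{lem:key}
Suppose there is no $(\alpha,N)$-decoy. Then for every prior, one of the following holds.
\begin{itemize}
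\item[(a)] Some $F\in\F'$ has $\bar\rho(F)\le(1+\eta)\alpha$.
\item[(b)] Some $X\subseteq V$ has $\Pr[\,|\bar\rho_R(X)-\bar\rho(X)|>\tau\,]>1/N$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose both fail. Define
$$
\phi_R(X)=\begin{cases}\bar\rho(X)&\mbox{if }|\bar\rho_R(X)-\bar\rho(X)|\le\tau,\\ \bar\rho_R(X)&\mbox{otherwise.}\end{cases}
$$
This function is nonnegative and is everywhere within $\tau$ of $\bar\rho_R$. So its marginals $\phi_R(i|X)$ are at least $-2\tau$. Its second differences $\phi_R(i|X\cup\{j\})-\phi_R(i|X)$, for distinct $i,j\notin X$, are at most $4\tau$.

The function $u(X)=|X|(2m-|X|)$ takes values in $[0,m^2]$, has marginals at least $1$ for $i\notin X$, and has second differences $-2$. Therefore
$$
\rho_0=\frac{\bar\rho+2\tau u}{1+\eta}\qquad\mbox{and}\qquad\rho_R=\frac{\phi_R+2\tau u}{1+\eta}
$$
are monotone costs. We have $\rho_R(R)\le(1+\tau+2\tau m^2)/(1+\eta)\le1$. Since (a) fails, $\rho_0>\alpha$ on $\F'$. Since (b) fails, $\Pr[\rho_R(X)\ne\rho_0(X)]\le1/N$ for every $X$. This is an $(\alpha,N)$-decoy, a contradiction.
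\end{proof}

\subsection{Sampling Algorithm}

Assume that there is no $(\alpha,N)$-decoy. We first give an algorithm for a known prior. It keeps only one random bit from each query, which later allows us to remove the prior.

\begin{algorithm}
\caption{Search under a known prior}\label{alg:prior}
{\bf Input:} A prior, and an oracle for a cost $\rho$ drawn from it.

{\bf Output:} A member of $\F'$.
\begin{algorithmic}[1]
\FOR{$j=1$ to $T=\lceil mL^2N/(\eta\tau^2)\rceil$}
\STATE Apply Lemma \ref{lem:key} to the prior conditioned on $Y_1,\ldots,Y_{j-1}$.
\STATE If (a) holds, output its set $F$ and stop.
\STATE Otherwise, query the set $X$ of (b), and draw a bit $Y_j$ with mean $\rho(X)/L$.
\ENDFOR
\STATE Output $V$.
\end{algorithmic}
\end{algorithm}

\subsection{Approximation Analysis}

\begin{lemma}\label{lem:prior}
The output $F$ of Algorithm \ref{alg:prior} satisfies $\E\rho(F)\le(1+2\eta)\alpha$.
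\end{lemma}
\begin{proof}
Condition on a history after which query $j$ is made. The bit $Y_j$ has mean $\bar\rho(X)/L$, and given $R$ it has mean $\bar\rho_R(X)/L$. By Pinsker's inequality and (b), its mutual information with $R$ is at least
$$
\frac2{L^2}\,\E(\bar\rho_R(X)-\bar\rho(X))^2\ge\frac{2\tau^2}{L^2N}.
$$
Regard the bits after stopping as constant. By the chain rule, the total information is at most the entropy of $R$, which is at most $m$. Hence all $T$ queries are made with probability at most $mL^2N/(2\tau^2T)\le\eta/2$. So Line 6 contributes at most $L\eta/2=\eta\alpha$ to the expectation. Given any history which stops in Line 3, the expected cost is at most $(1+\eta)\alpha$.
\end{proof}

\begin{Theorem}\label{thm:main}
For every covering problem, every $\alpha\ge1$ and every $0<\varepsilon\le1$,
$$
Q(\alpha)\ge\tfrac23D(\alpha)-1\qquad\mbox{and}\qquad Q((1+\varepsilon)\alpha)\le\poly(m/\varepsilon)\,D(\alpha).
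$$
The polynomial does not depend on the problem or on $\alpha$.
\end{Theorem}
\begin{proof}
The first inequality is in Lemma \ref{lem:lower}. For the second, take $N=2D(\alpha)$, so that $T\le\poly(m/\varepsilon)D(\alpha)$.

Consider binary trees of depth at most $T$ whose leaves are labelled by members of $\F'$. Each inner node is labelled by a set $X$ and branches on a bit of mean $\rho(X)/L$. There are finitely many such trees, and for each prior Algorithm \ref{alg:prior} is one of them.

Let $\mathcal K_0\subseteq\mathcal K$ be finite. By Lemma \ref{lem:prior} and the minimax theorem, some distribution on trees has expected cost at most $(1+2\eta)\alpha$ for every $\rho\in\mathcal K_0$. Each $\rho$ imposes a closed condition on the compact simplex of distributions. Hence one distribution works for all $\rho\in\mathcal K$.

Now let $\rho$ be monotone with $opt(\rho)\le1$, and run a tree from this distribution on $\min\{\rho,L\}\in\mathcal K$. Put $\gamma=(1+\eta)(1+2\eta)\alpha<L$. By Markov's inequality, $\Pr[\rho(F)>\gamma]\le1/(1+\eta)$. The best of $\lceil3/\eta\rceil$ runs therefore costs at most $\gamma$ with probability at least $2/3$. Since $(1+\eta)\gamma\le(1+\varepsilon)\alpha$, Lemma \ref{lem:norm} completes the proof.
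\end{proof}

\begin{corollary}\label{cor:main}
There is a classical $(1+\varepsilon)\alpha$-algorithm with $T\poly(m/\varepsilon)$ queries, where $T\ge1$, under each of the following assumptions.
\begin{itemize}
\item[(i)] Every monotone cost which exceeds $\alpha$ on $\F'$ has $T$ values such that every monotone cost with these values has optimum greater than $1$.
\item[(ii)] With $T$ queries and error at most $1/3$, one can distinguish monotone costs with optimum at most $1$ from those which exceed $\alpha$ on $\F'$.
\item[(iii)] There is a quantum $\alpha$-algorithm with $\sqrt T$ queries.
\end{itemize}
\end{corollary}
\begin{proof}
By the union bound, (i) gives $D(\alpha)\le T$ and (ii) gives $D(\alpha)\le3T$. By Lemma \ref{lem:lower}, (iii) gives $D(\alpha)\le36T$.
\end{proof}

\section{Approximation Algorithms with Exact Thresholds}

\subsection{Barriers}

The definition of $D(\alpha)$ ranges over all submodular functions. The following notion mentions only feasible sets and weights.

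\begin{definition}[barrier]
{\rm Let $A,U\subseteq V$ be disjoint, let $w$ be positive weights on $U$, and let $s>0$. A {\em probe} is a vector $a$ supported on $U$ with $0\le a_i\le w_i$ and $a(U)\le s$. These data, together with a random $R\in\F$ contained in $A\cup U$, form an {\em $(\alpha,N)$-barrier} if
\begin{itemize}
\item[(B1)] $w(F\cap U)\ge s$ for every $F\in\F'$ contained in $A\cup U$;
\item[(B2)] $\Pr[a(R)\ge s/\alpha]\le1/N$ for every probe $a$.
\end{itemize}}
\end{definition}

Think of $A$ as free and of the items outside $A\cup U$ as forbidden. Every solution needs weight $s$, but no fixed choice of weight $s$ is likely to share a $1/\alpha$ fraction of it with $R$.

\begin{example}
{\rm Let $\F=\F'$ be the vertex covers of a perfect matching on $V$. Take $A=\emptyset$, $U=V$, unit weights and $s=m/2$, and let $R$ contain a random end of each edge. Every probe has $\E a(R)\le s/2$. By Hoeffding's inequality, this is an $(\alpha,2^{\Omega(m)})$-barrier for every constant $\alpha<2$.}
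\end{example}

The next lemma adapts the construction of \cite{SF}.

\begin{lemma}\label{lem:barrier}
An $(\alpha,N)$-barrier gives an $(\alpha,N)$-decoy.
\end{lemma}
\begin{proof}
Extend $w$ by $0$ on $A$ and by $s$ outside $A\cup U$. For $X\subseteq A\cup U$, let $a^X$ be the restriction of $w$ to $X$, scaled down to total $\min\{s,w(X)\}$. It is a probe. Choose $\beta\in(0,s/\alpha)$ at least as large as each of the finitely many numbers $a^X(R)$ which are below $s/\alpha$. Define
$$
\beta\rho_0(X)=\min\{s,w(X)\},\qquad
\beta\rho_R(X)=\min\{s,\ \min\{\beta,w(X\cap R)\}+w(X\setminus R)\}.
$$
These are monotone costs with $\rho_R\le\rho_0$ and $\rho_R(R)\le1$. By (B1), $\rho_0=s/\beta>\alpha$ on $\F'$.

They agree at every $X\not\subseteq A\cup U$. If $X\subseteq A\cup U$ and $a^X(R)<s/\alpha$, then $\beta\rho_R(X)\ge a^X(R)+a^X(V\setminus R)=\beta\rho_0(X)$. By (B2), they differ at $X$ with probability at most $1/N$.
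\end{proof}

\begin{lemma}\label{lem:list}
Let $N$ be a positive integer, and suppose there is no $(\alpha,N)$-barrier. If $(A,U,w,s)$ satisfies (B1), then there is a list of at most $Nm$ probes such that every $R\in\F$ contained in $A\cup U$ has $a(R)\ge s/\alpha$ for some probe $a$ in the list.
\end{lemma}
\begin{proof}
The uniform distribution on the sets $R$ not yet handled violates (B2). So one probe handles more than a $1/N$ fraction of them. Repeat this, and note that $2^m(1-1/N)^{Nm}<1$.
\end{proof}

\subsection{Branching and Rounding Algorithm}

Assume that there is no $(\alpha,N)$-barrier, with $N$ an integer, and put $\theta=(1-\eta)/\alpha$. The algorithm keeps a vector $x$ and rounds it at threshold $\theta$. If the rounded set is expensive or far from feasible, $x$ is moved towards the unknown optimal solution, as in the perceptron algorithm.

\begin{algorithm}
\caption{Branching and rounding}\label{alg:branch}
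{\bf Input:} A set $W\subseteq V$ with weights $w_i\ge1$, numbers $s,k>0$ and $c\in[0,1]$, and a monotone cost $h$ with $h(\emptyset)=0$.

{\bf Output:} On each branch, at most one pair $(A,F)$.
\begin{algorithmic}[1]
\STATE $x\leftarrow0\in\mathbb R^W$.
\LOOP
\STATE $A\leftarrow\{i\in W:x_i\ge\theta\}$.
\IF{$h(A)>(c+\eta)/\theta$}
\STATE (Cost step) Scale a greedy vector of $A$ for $h$ to a vector $y$ with $y(A)=(c+\eta)/\theta$. Set $x_i\leftarrow x_i-\eta y_i/(2\alpha^2w_i)$ for all $i$.
\ELSIF{some $F\in\F'$ has $F\subseteq W$ and $w(F\setminus A)<s$}
\STATE Output $(A,F)$ and end this branch.
\ELSE
\STATE (Probe step) Branch over the probes $a$ of Lemma \ref{lem:list} for $(A,W\setminus A,w,s)$. Set $x_i\leftarrow x_i+\eta a_i/(\alpha w_i)$ for all $i$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

A branch is abandoned if it would exceed $2k\alpha^2/\eta^2$ cost steps or $J=k\alpha^2/(\eta^2s)$ probe steps. So there are at most $(Nm)^J$ branches, and each step uses $O(m)$ queries.

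\subsection{Approximation Analysis}

\begin{lemma}\label{lem:branch}
If some $R\in\F$ has $R\subseteq W$, $w(R)\le k$ and $h(R)\le c$, then some branch outputs a pair. Every output has $h(A)\le(c+\eta)/\theta$ and $w(F\setminus A)<s$.
\end{lemma}
\begin{proof}
The second claim is immediate. For the first, consider
$$
\Phi=\sum_{i\in W}w_i(x_i-\chi_R(i))^2,
$$
which is initially $w(R)\le k$.

In a cost step, $y\cdot x\ge\theta y(A)=c+\eta$, while $y(R)\le c$ by \eqref{eq:greedy}. Also $\sum_iy_i^2/w_i\le y(A)^2\le2\alpha^2$. So $\Phi$ decreases by at least
$$
2\cdot\frac{\eta}{2\alpha^2}\cdot\eta-\frac{\eta^2}{4\alpha^4}\cdot2\alpha^2=\frac{\eta^2}{2\alpha^2}.
$$

In a probe step, (B1) holds because the test in Line 6 failed. Follow a branch with $a(R)\ge s/\alpha$. Since $a$ vanishes on $A$, we have $a\cdot x\le\theta s$, and hence $a\cdot(\chi_R-x)\ge\eta s/\alpha$. Also $\sum_ia_i^2/w_i\le s$. So $\Phi$ decreases by at least $\eta^2s/\alpha^2$.

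As $\Phi\ge0$, this branch is never abandoned, and so it ends with an output.
\end{proof}

We first apply this to SCPMC. Fix $q$ and a class $\mathcal I$ of instances of frequency at most a constant $f$. For $0<q'\le q$, let $\alpha^*(q')$ be the supremum of $1$ and all $\alpha\ge1$ with the following property: for every constant $C$, some instance in $\mathcal I$ has an $(\alpha,m^C)$-barrier for $(\F_q,\F_{q'})$.

\begin{Theorem}\label{thm:freq}
If $1\le\alpha<\alpha^*(q')$, no algorithm with $m^{O(1)}$ queries achieves ratio $\alpha$ and coverage $q'$ on $\mathcal I$. If $\alpha>\alpha^*(q')$ and $\sigma>0$ are constants, a deterministic algorithm with $m^{O(1)}$ queries achieves ratio $\alpha$ and coverage $q'-\sigma$ on $\mathcal I$. For all but countably many $q'$, one can take $\sigma=0$.
\end{Theorem}
\begin{proof}
The first claim follows from Lemmas \ref{lem:barrier} and \ref{lem:lower}.

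For the second, it suffices to achieve $(1+\varepsilon)\alpha$ for all constants $\alpha>\alpha^*(q')$ and $\varepsilon>0$. There is an integer $C$ such that no instance in $\mathcal I$ has an $(\alpha,m^C)$-barrier. By Lemma \ref{lem:norm}, assume that $\rho$ is monotone and $opt(\rho)\le1$. For a set $S\in V$, let $p(S)=\sum_{e\in S}p_e$. Run Algorithm \ref{alg:branch} with $W=V$, $h=\rho(\cdot|\emptyset)$, $c=1-\rho(\emptyset)$ and
$$
w_S=1+\frac{m\,p(S)}{fP},\qquad k=2m,\qquad s=\frac{\sigma m}f .
$$
Since $\sum_Sp(S)\le fP$, we have $w(V)\le k$. The number $J=2f\alpha^2/(\eta^2\sigma)$ is a constant, so there are $m^{O(1)}$ queries.

Lemma \ref{lem:branch} gives a pair $(A,F)$, and we output $A$. It costs at most $\rho(\emptyset)+(c+\eta)/\theta\le(1+\eta)/\theta$. An element fully covered by $F$ but not by $A$ lies in a set of $F\setminus A$. The profit of such elements is at most $fP\,w(F\setminus A)/m<\sigma P$. The final ratio is $(1+\eta)^2/\theta\le(1+\varepsilon)\alpha$.

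Finally, $\alpha^*$ is nondecreasing, so it is right-continuous at all but countably many $q'<q$. At such a point, apply the second claim to $q'+\sigma$ for a small $\sigma$.
\end{proof}

For an arbitrary family, we first make the remaining items cheap, and then buy all of $F\setminus A$.

\begin{lemma}\label{lem:general}
Suppose there is no $(\alpha,N)$-barrier, and every minimal member of $\F$ has at most $k$ items. For every integer $s\ge1$, there is a deterministic $(1+\varepsilon)\alpha$-algorithm whose number of queries is at most
$$
\poly(m/\varepsilon)\cdot\binom m{\le s/\eta}\cdot(Nm)^{k\alpha^2/(\eta^2s)}.
$$
\end{lemma}
\begin{proof}
We may assume $1\le k\le m$. Let $\rho$ be monotone, and let $R$ be a minimal member of $\F$ with $\rho(R)\le1$. Starting from $B=\emptyset$, add to $B$ an item $i\in R$ with $\rho(i|B)>\eta/s$ as long as there is one. This stops with $|B|\le s/\eta$.

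The algorithm tries every $B$ with $|B|\le s/\eta$ and $\rho(B)\le1$. It runs Algorithm \ref{alg:branch} with unit weights, $W=\{i:\rho(i|B)\le\eta/s\}$, $h=\rho(\cdot|B)$ and $c=1-\rho(B)$. For the set $B$ constructed above, Lemma \ref{lem:branch} applies. Every output satisfies
$$
\rho(F)\le\rho(B)+h(A)+|F\setminus A|\cdot\frac\eta s\le\frac{1+\eta}\theta+\eta.
$$
This is at most $(1+\varepsilon)\alpha/(1+\eta)$, so Lemma \ref{lem:norm} completes the proof.
\end{proof}

\begin{Theorem}\label{thm:subexp}
Take any sequence of covering problems with $m\to\infty$. Let $\alpha^*$ be the supremum of $1$ and all $\alpha\ge1$ such that, for some $\delta>0$, infinitely many of the problems have an $(\alpha,2^{\delta m})$-barrier. Every constant ratio above $\alpha^*$ is achieved deterministically with $2^{o(m)}$ queries. Every ratio $1\le\alpha<\alpha^*$ needs $2^{\Omega(m)}$ queries infinitely often, even for quantum algorithms.
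\end{Theorem}
\begin{proof}
The lower bound follows from Lemmas \ref{lem:barrier} and \ref{lem:lower}. If $\alpha>\alpha^*$, the least positive integer $N$ for which there is no $(\alpha,N)$-barrier is $2^{o(m)}$. Apply Lemma \ref{lem:general} with $k=m$ and $s=\lceil\sqrt{m\ln(Nm)}\,\rceil=o(m)$. Each factor in its bound is $2^{o(m)}$. Since $\alpha>\alpha^*$ and $\varepsilon>0$ are arbitrary, the theorem follows.
\end{proof}

\section{Polynomial-Time Approximation Algorithm for SCPMC}

In this section $\F=\F'=\F_q$, the profits are integers, and all requirements are at most a constant $r$. The frequency is unrestricted. Cost values are rational, and their encoding length counts as part of the input size.

Let $U_\pi$ contain each item of $U$ independently with probability $\pi$. Define $\kappa$ as the largest integer $s$ for which there are disjoint $A,U\subseteq V$ such that (B1) holds with unit weights and $\Pr[A\cup U_{1/s}\in\F]\ge1/2$. Then $1\le\kappa\le m$.

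Fix $W\subseteq V$. The {\em deficit} $\Delta$ of an infeasible $B\subseteq W$ is $\lceil qP\rceil$ minus the profit fully covered by $B$. In the spirit of the $r_e$-covers of \cite{SZD}, we use variables $z_{e,C}\ge0$. Here $e$ is not fully covered by $B$, the set $C\subseteq W\setminus B$ has size at most $r$, and $B\cup C$ fully covers $e$. For $x\in[0,1]^W$, let $LP(B,x)$ be the system
\begin{align*}
\sum_{e,C}z_{e,C}&=\Delta, & \sum_e\sum_{C\ni i}z_{e,C}&\le\Delta x_i\quad\mbox{for all }i,\\
\sum_Cz_{e,C}&\le p_e\quad\mbox{for all }e, & \sum_{C\ni i}z_{e,C}&\le p_ex_i\quad\mbox{for all }e,i.
\end{align*}
It has polynomial size. It is solvable for $x=\chi_R$ whenever $R\subseteq W$ is feasible. Indeed, the elements fully covered by $R$ but not by $B$ have profit at least $\Delta$. Choose one $C\subseteq R\setminus B$ for each of them, and scale their profits down to total $\Delta$.

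\begin{lemma}\label{lem:sprinkle}
Suppose $LP(B,x)$ is solvable and $x_i\le\pi^r/r$ on $W\setminus B$. Adding $(W\setminus B)_\pi$ to $B$ leaves expected deficit at most $7\Delta/8$, where a feasible set has deficit $0$.
\end{lemma}
\begin{proof}
Let $Y_e$ be the sum of $z_{e,C}\pi^{-|C|}$ over those $C$ contained in the sample, and let $Y=\sum_eY_e$. Then $\E Y_e\le p_e$ and $\E Y=\Delta$. Terms with disjoint sets are independent. Any other two terms have covariance at most $\pi^{-r}$ times the product of their $z$-values. The constraints involving $x$ therefore give ${\rm Var}\,Y_e\le p_e\E Y_e$ and ${\rm Var}\,Y\le\Delta^2$. Hence $\E Y_e^2\le2p_e\E Y_e$ and $\E Y^2\le2\Delta^2$.

The profit gained is at least $Z=\sum_e\min\{p_e,Y_e\}$, and $Z\le Y$. The inequality $\min\{a,y\}\ge y-y^2/(4a)$ gives $\E Z\ge\Delta/2$. Applying it again with $y=Z/2$, we obtain
$$
\E\min\{\Delta,Z\}\ge\frac{\E Z}2-\frac{\E Y^2}{16\Delta}\ge\frac\Delta8 .
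$$
The lemma is proved.
\end{proof}

\begin{Theorem}\label{thm:time}
Let $T=\lceil8\ln(4P)\rceil$. For every fixed $r$, a randomized polynomial-time algorithm achieves ratio $4r(T(\kappa+1))^r$ for SCPMC, with no loss of coverage. On the same set system, ratio $\kappa/t$ needs at least $\frac13(t/e)^t-1$ queries for every $1\le t\le\kappa$.
\end{Theorem}
\begin{proof}
For the lower bound, take $A,U$ from the definition of $\kappa$, and let $R$ be $A\cup U_{1/\kappa}$ conditioned on being feasible. By \eqref{eq:chernoff}, every probe has $\Pr[a(R)\ge t]\le2(e/t)^t$. Apply Lemmas \ref{lem:barrier} and \ref{lem:lower}.

For the upper bound, use Lemma \ref{lem:norm} with $\eta=1$. So $\rho$ is monotone and some feasible $R$ has $\rho(R)\le1$. We may assume that $\kappa$ is known, by trying all values with a time limit. Put $W=\{i:\rho(\{i\})\le1\}\supseteq R$, $\pi=1/(T(\kappa+1))$ and $\theta=\pi^r/r$.

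We use the ellipsoid method in the round-or-cut manner of \cite{CFLP}. Given $x$, we either find a good solution or separate $x$ from $\chi_R$. If $x\notin[0,1]^W$ or $\hat\rho(x)>1$, a bound or a greedy vector separates them. Otherwise, $A=\{i:x_i\ge\theta\}$ has $\rho(A)\le1/\theta$.

Try to complete $A$ in $T(\kappa+1)^r$ steps. Each step adds a subset of $W$ of size at most $r$ which gains the most profit. If this succeeds, the cost is at most $1/\theta+rT(\kappa+1)^r\le2r(T(\kappa+1))^r$, and we stop. It does succeed if $A$ can be completed by at most $\kappa$ items of $W$. These items have at most $(\kappa+1)^r$ subsets of size at most $r$, so each step removes at least a $(\kappa+1)^{-r}$ fraction of the deficit, which is an integer.

If it fails, (B1) holds for $A$, $U=W\setminus A$ and $s=\kappa+1$. By the maximality of $\kappa$, adding $T$ independent samples $U_\pi$ to $A$ gives a feasible set with probability less than $1/2$. Add these samples one at a time, and before each one test $LP(B,x)$ for the current set $B$, unless $B$ is already feasible. Regard the deficit as $0$ once an unsolvable system is met. By Lemma \ref{lem:sprinkle}, the expected final deficit is at most $(7/8)^TP\le1/4$. So an unsolvable system is met with probability at least $1/4$, which we amplify by repetition. Farkas' lemma then gives an inequality violated by $x$ and satisfied by $\chi_R$.

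All these inequalities have polynomial encoding length independent of $x$, and $\chi_R$ satisfies them all. Hence the ellipsoid method cannot report emptiness, and we stop with a solution after polynomially many iterations \cite{GLS}.
\end{proof}

With $t=\lceil\ln m\rceil$, the lower bound is superpolynomial. So if $P\le\poly(m)$ and a class of instances admits a polylogarithmic ratio with polynomially many queries, then this one algorithm achieves a polylogarithmic ratio on that class in polynomial time.

\section{Limits of Barriers and of the Lov\'asz Extension}

One may ask whether barriers, or the gap of the Lov\'asz relaxation after branching, always determine the ratio achievable with polynomially many queries. We show that neither does.

Fix integers $12\le t\le\ell$, and put $d=\ell^2$. The set $V$ consists of $n=36dt$ disjoint {\em cubes} $[d]^3$, so $m=36t\ell^8$. A cube has $d$ horizontal {\em layers} and $d^2$ vertical {\em pillars}. The $d$ rows and $d$ columns of a layer are its {\em lines}. A {\em word} is the union of one line from every layer of every cube.

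In each layer, choose $\ell$ rows and $\ell$ columns uniformly at random, and let $\omega$ be the set of their $\ell^2$ crossing points. Define the monotone cost
$$
h(X)=\ell\sum_{\rm layers}\Pr[\omega\cap X\ne\emptyset].
$$
A point costs $1/\ell$, a line costs $1$, and a pillar costs $\ell$. For a word $R$, put
$$
I(X,R)=h(X)-h(X|R)=\ell\sum_{\rm layers}\Pr[\omega\mbox{ meets both }X\mbox{ and }R].
$$

\begin{lemma}\label{lem:code}
There is a list of $2^t$ words such that each of the following conditions holds for fewer than $m^3$ of its words $R$.
\begin{itemize}
\item[(E1)] For a given choice of one line in each cube, $R$ contains at most $n/(3d)$ of these lines.
\item[(E2)] For a given $y\ge0$ with $y(V)\le d$ and total at most $1$ on every layer, $y(R)\ge t$.
\item[(E3)] For a given $X$ with $h(X)\le2\ell$, $I(X,R)\ge t$.
\end{itemize}
Consequently, for every distribution on the list with all probabilities at most $1/(4m^3)$, there is a cube in which every line is used with probability at least $1/(4d)$.
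\end{lemma}
\begin{proof}
A uniformly random word satisfies each condition with probability at most $2^{-t}$. In (E1), the count is binomial with mean $18t$ and the threshold is $12t$, so the Chernoff lower tail bound gives $e^{-t}$. In (E2) and (E3), the layers contribute independent terms in $[0,1]$. The means are $y(V)/d\le1$ and $h(X)/\ell\le2$, so \eqref{eq:chernoff} applies.

There are at most $2^{m^2}$ threshold functions on $2^V$, and hence at most $2^{m^2}+2^{m+1}$ distinct conditions. Among $2^t$ independent words, a given condition holds at least $m^3$ times with probability at most $1/(m^3)!$. The union bound gives the list.

Suppose every cube has a line used with probability less than $1/(4d)$. By Markov's inequality, (E1) for these lines has probability more than $1/4$. So it holds for more than $m^3$ words, a contradiction.
\end{proof}

Let $\F=\F'$ consist of the sets which contain a pillar or a word of this list.

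\begin{Theorem}\label{thm:sep}
This covering problem has the following properties.
\begin{itemize}
\item[(i)] It has no $(\alpha,8m^3)$-barrier for any $\alpha\ge1$.
\item[(ii)] Every ratio $1\le\alpha<\ell/t$ needs at least $\frac23\cdot2^t/m^3-1$ queries.
\item[(iii)] A deterministic algorithm achieves ratio $16\ell$ with $\poly(m)$ queries.
\item[(iv)] There is a monotone cost $\rho$ with optimum $\ell^2$ such that, for every partition of $\F$ into fewer than $2^t/m^3$ parts, $\hat\rho$ takes a value below $t$ on the convex hull of some part.
\end{itemize}
\end{Theorem}
\begin{proof}
(i) Suppose there is such a barrier. Replacing $R$ by a subset, assume that it is always a pillar or a listed word. By (B1), each possible $R$ supports a probe of total $s$. By (B2), it therefore has probability at most $1/(8m^3)$. So the pillars have total probability at most $1/2$.

Condition on $R$ being a word, and take the cube given by Lemma \ref{lem:code}. It lies in $A\cup U$, so each of its pillars has weight at least $s$ in $U$. The $d^2$ pillars and the $d^2$ rows both partition the cube. Hence some row supports a probe of total $s$. This row lies in $R$ with unconditional probability at least $1/(8d)$, contradicting (B2).

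(ii) For a uniformly random listed word $R$, put
$$
\rho_0=\min\{\ell,h\}/t,\qquad\rho_R=\min\{\ell,\ h,\ t+h(\cdot|R)\}/t.
$$
These are monotone costs, because $I(\cdot,R)$ is monotone. We have $\rho_R\le\rho_0$, $\rho_R(R)\le1$, and $\rho_0=\ell/t$ on $\F$. Every $X$ has a subset $X'$ with $\rho_0(X')=\rho_0(X)$ and $h(X')\le2\ell$. If $I(X',R)<t$, then $\rho_R(X')=\rho_0(X')$, and hence $\rho_R(X)=\rho_0(X)$. By (E3), this is an $(\alpha,2^t/m^3)$-decoy.

(iii) By Lemma \ref{lem:norm} with $\eta=1$, assume that $\rho$ is monotone with $opt(\rho)\le1$. Query all pillars and lines. If a pillar costs at most $8\ell$, output it. Otherwise some listed word costs at most $1$. We discard only words which cost more than $1$, beginning with those that contain a line of cost more than $1$.

While at least $4m^3$ words remain, take the cube given by Lemma \ref{lem:code} for the uniform distribution on them. All its lines cost at most $1$. Starting from $X_0=\emptyset$, we form $X_j=X_{j-1}\cup L_j$ for $j=1,\ldots,4\ell$, where $L_j$ is a row of the cube. Since $\rho(X_{j-1})\le4\ell$, the numbers $\rho(i|X_{j-1})$ sum to at least $4\ell$ on each pillar. So we can choose $L_j$ on which they also sum to at least $4\ell$.

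If a word $R$ uses a column crossing $L_j$ at $i$, let $\lambda_j(R)=\rho(i|X_{j-1})$. Otherwise let $\lambda_j(R)=0$. By submodularity and monotonicity,
$$
\rho(R)\ge\sum_j\rho(R\cap X_j\,|\,R\cap X_{j-1})\ge\sum_j\lambda_j(R).
$$
The last sum is at most $4\ell$, and its average over the remaining words is at least $4\ell\cdot4\ell/(4d)=4$. So it exceeds $1$ for at least a $3/(4\ell)$ fraction of them, and we discard those. After $O(\ell t)$ iterations, fewer than $4m^3$ words remain, and we query them all.

(iv) Let $\rho(X)$ be the number of layers meeting $X$, truncated at $d$. Every feasible set costs $d$. Suppose $\hat\rho\ge t$ on the convex hull of a part. By the minimax theorem, some convex combination $y$ of greedy vectors has $y(R)\ge t$ throughout that part. By \eqref{eq:greedy} and (E2), the part contains fewer than $m^3$ listed words. This cannot hold for all parts.
\end{proof}

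For $t=\lceil\ln^2\ell\rceil$ and $\ell\to\infty$, the number $2^t/m^3$ is superpolynomial in $m$. This gives the values stated in Section 1.2.

\section{Conclusion}

We showed that decoys determine the query complexity of approximating a submodular cost over every upward closed family, up to a factor $1+\varepsilon$ in the ratio and a polynomial factor in the number of queries. Barriers give the exact threshold for subexponentially many queries, and for bicriteria SCPMC of bounded frequency at all but countably many coverage levels. Monotonicity of the cost is not needed in these results.

Theorem \ref{thm:main} establishes the existence of an algorithm, and gives no efficient way to compute it or $D(\alpha)$. It would be interesting to know whether deterministic algorithms can always match it. Another question is whether the exponent $r$ in Theorem \ref{thm:time} can be reduced.

\end{document}
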